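# Uniform Nonnegative Sparse Recovery Beyond the Linear Programming Threshold for Gaussian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming can recover all nonnegative $k$-sparse signals only if $k$ is at most the neighborliness of the measurement matrix. We show that this is not the limit of efficient recovery for $m\times n$ Gaussian matrices with $m/n$ bounded away from $0$ and $1$. We add a spectral step to Newton-direction ReLU-thresholding pursuit. With probability exponentially close to one, the resulting algorithm recovers every nonnegative signal whose sparsity exceeds the neighborliness by at most $cn$. The constant $c>0$ is small, is not computed, and depends only on the range of $m/n$. Each iteration has polynomial cost, the error decays geometrically, and the noise amplification does not depend on the dimension. The proof uses a cavity argument to describe the null vectors that make linear programming fail.

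## 1 Introduction

We study the recovery of a nonnegative $k$-sparse signal $x\in\mathbb R^n$ from measurements
$$y=Ax+e,\qquad A\in\mathbb R^{m\times n},\quad m<n.$$
We seek *uniform* guarantees, in which one matrix serves all such signals. Both the support and the amplitudes may then depend on $A$. Without noise, a Gaussian matrix determines all these signals as soon as $2k\le m$.

The benchmark among efficient methods is the linear program
$$\min\{\mathbf 1^\top z:\ Az=y,\ z\ge0\}.\tag{1}$$
Its success is characterized by polytope geometry [4] and by the range space property [18]. Let $N(h)$ count the negative entries of $h$, and put
$$E=\{h:\ Ah=0,\ \mathbf 1^\top h=0\},\qquad \nu(A)=\min_{h\in E\setminus\{0\}}N(h)-1.\tag{2}$$
The number $\nu(A)$ is the *neighborliness* of the convex hull of the columns of $A$. If $h$ attains the minimum, then its positive and negative parts have the same measurements and the same sum. Hence (1) fails to identify some $(\nu(A)+1)$-sparse signal. So does nonnegative least squares, even if it is told $\|x\|_1$. Donoho and Tanner [5] proved an explicit linear lower bound on $\nu(A)$ for Gaussian matrices; see also [15].

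Several methods pass the $\ell_1$ threshold when the signal is independent of $A$. Reweighted $\ell_1$ minimization does so under conditions on the amplitude distribution [10], and message passing does so with nonconvex denoisers [6]. Neither result is uniform. Minimizing an $\ell_p$ quasi-norm can raise the uniform threshold [17], but no polynomial-time method is known for that problem. The uniform bounds for thresholding algorithms that follow from restricted isometry lie far below the threshold of (1) [3]. We know of no earlier efficient algorithm proved to exceed $\nu(A)$ by a linear amount for Gaussian matrices.

Our starting point is the work of Bian, Sun, Zhao, Zhou and Meng [2], which builds on [13]. Their algorithms NDRT and NDRTP combine a Newton direction, the ReLU function and hard thresholding, and NDRTP performs very well in their Gaussian experiments. Their theorems require the extreme squared singular values of $A$ to differ by less than $0.62$. For entries $\mathcal N(0,1/m)$ this difference is about $4\sqrt{n/m}$, so those theorems do not apply. We ask whether a method built from the same operations can provably do more than linear programming.

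The contributions of this paper are as follows. All of them concern Gaussian matrices with $\delta n\le m\le(1-\delta)n$, for a fixed $\delta>0$ and large $n$.

- We introduce a variant of NDRTP with an additional spectral step (Algorithm 1).
- We prove that, with probability at least $1-e^{-c'n}$, it stably recovers **every** nonnegative signal with at most $\nu(A)+cn$ nonzero entries, where $c,c'>0$ depend only on $\delta$ (Theorem 3.8). The comparison is with the true value of $\nu(A)$, and not merely with a lower bound for it.
- We describe all vectors that nearly attain the minimum in (2) (Theorem 3.7). They have about $n-m$ negligible entries, many additional small positive entries, and a light negative tail. These properties make the error of a convex relaxation visible to the spectral step.

The spectral step is related to null-vector initialization in phase retrieval [19]. The probabilistic analysis adapts the cavity method and the use of small random perturbations from spin glass theory [7, 16].

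Section 2 gives the preliminaries and the algorithm, Section 3 the analysis, and Section 4 the conclusion.

## 2 Preliminaries and Algorithm

### 2.1 Notation and basic inequalities

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_{\mathcal V}$ for the orthogonal projection onto a subspace $\mathcal V$. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. For a matrix $X$, the matrix $X_S$ consists of the rows indexed by $S$.

The ReLU function is $\Psi(t)=\max\{t,0\}$, applied entrywise, and $\mathcal H_k$ keeps $k$ entries of largest magnitude. Thus $\mathcal H_k(\Psi(u))$ is a nonnegative $k$-sparse vector nearest to $u$.

As its regularization parameter tends to zero, the Newton direction of [2] at a point $z$ tends to $A^\dagger(y-Az)$, where $A^\dagger=A^\top(AA^\top)^{-1}$. We measure residuals by its length,
$$r(z)=\|A^\dagger(y-Az)\|.$$

The Gaussian width of a set $T$ is $\mathcal W(T)=\mathbb E\sup_{\theta\in T}g^\top\theta$, with $\mathcal W(\emptyset)=0$.

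**Lemma 2.1** (see [8, 9, 11, 12]). *Let $X$ be an $\ell\times p$ standard Gaussian matrix.*

(a) *If two sets of matrices $\mathcal A,\mathcal B$ are at Frobenius distance at least $t$, then $\mathbb P(X\in\mathcal A)\,\mathbb P(X\in\mathcal B)\le e^{-t^2/4}$. A $1$-Lipschitz function of $X$ deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.*

(b) *For a nonempty closed set $T$ of unit vectors,*
$$\sqrt{\ell-1}-\mathcal W(T)\le\mathbb E\min_{\theta\in T}\|X\theta\|\le\mathbb E\max_{\theta\in T}\|X\theta\|\le\sqrt\ell+\mathcal W(T).$$

(c) *If $\ell\ge p+2$, then $\mathbb E\|X^\dagger\|_F^2=p/(\ell-p-1)$. If also $p\ge2$, then*
$$\mathbb P(s_{\min}(X)\le t)\le\Big(\frac{et\sqrt\ell}{\ell-p+1}\Big)^{\ell-p+1}.$$

Throughout, $\delta\in(0,1/2)$ is fixed, $\delta n\le m\le(1-\delta)n$, and $A$ has independent, identically distributed centered Gaussian entries. Constants denoted by $C$ or $c$ depend only on $\delta$.

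An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-an}$ for $n\ge n_0$. Here $a>0$ and $n_0$ may depend on $\delta$ and on the other fixed parameters of the statement. We always take $n$ large in terms of these parameters.

Put $d=n-m-1$. The space $E$ is uniformly distributed among the $d$-dimensional subspaces of $\mathbf 1^\perp$. We may therefore realize it as
$$E=\operatorname{range}\bar G,\qquad \bar G=(I-\mathbf 1\mathbf 1^\top/n)G,$$
where $G$ is an $n\times d$ standard Gaussian matrix with rows $g_j^\top$. We regard $\nu$ as a function of $G$ and fix an integer median $k_*$ of it. By Lemma 2.1, w.o.p.
$$\|G\|\le3\sqrt n,\qquad s_{\min}(\bar G)\ge\delta\sqrt n/4.\tag{3}$$

### 2.2 Algorithm

The algorithm has parameters $L\ge1$, $J\in\mathbb N$ and $0<\gamma\ll\sigma\ll\tau\ll1$, which will depend only on $\delta$. It uses the following average of ReLU functions, which pushes entries away from zero:
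$$\varphi(t)=\frac1\tau\int_\tau^{2\tau}\Psi(\ell-t)\,d\ell+\frac1{\sigma^{3/2}}\int_\sigma^{2\sigma}\Psi(\ell-t)\,d\ell .$$
For disjoint index sets $Z$ and $W\ne\emptyset$, it also uses the quadratic form
$$Q_{Z,W}(h)=\frac{n^2}{|W|^2}\|h_Z\|^2+\frac n{|W|}\|h_W\|^2 .$$

**Algorithm 1 (Newton-direction ReLU-thresholding pursuit with a spectral step).**

*Input:* $A$, $y$ and $k$. *Initialization:* $x^{(0)}=0$.

*Iteration:* If $r(x^{(p)})=0$, keep $x^{(p)}$. Otherwise scale $y$ and $x^{(p)}$ by a common factor so that $2L\,r(x^{(p)})=\sqrt n$, perform the following steps, and undo the scaling.

1. **Newton–ReLU steps.** For each $\beta\in\mathbf 1^\top x^{(p)}+\gamma n\mathbb Z$ with $|\beta-\mathbf 1^\top x^{(p)}|\le n$, start from $z=x^{(p)}$ and repeat $\lceil36\gamma^{-4}\rceil$ times
$$z\leftarrow\Pi\Big(z+\frac13\Big[A^\dagger(y-Az)+\frac{\beta-\mathbf 1^\top z}{n}\mathbf 1-\gamma\varphi'(z)\Big]\Big).$$
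Here $\Pi$ is the projection onto $\{z\ge0:\|z-x^{(p)}\|\le\sqrt n\}$.

2. **Spectral step.** For each resulting $z$, consider all pairs of the form
$$Z=\{j:z_j\le\ell_0\},\qquad W=\{j:\ell_0<z_j\le\ell_1\}\ne\emptyset .$$
Let $\mathcal V\subset E$ be spanned by eigenvectors for the $J$ smallest eigenvalues of $Q_{Z,W}$ on $E$. Record as candidates $z$ and all $z-w$, where $w$ runs over a $\sqrt n/(24L)$-net of the ball of radius $2\sqrt n$ in $\mathcal V$.

3. **Thresholding and pursuit.** Apply $\mathcal H_k\circ\Psi$ to each candidate. Among the results and $x^{(p)}$, choose a vector with the smallest $r$. Let $x^{(p+1)}$ minimize $r$ over nonnegative vectors supported inside its support.

The projection is $\Pi(w)=\Psi(x^{(p)}+\alpha(w-x^{(p)}))$, where $\alpha\in[0,1]$ is the largest value for which this point lies in the ball. Step 1 thus consists of $O(1)$ damped Newton steps, each followed by ReLU. The nets have bounded size. An iteration therefore also solves $O(n^2)$ symmetric eigenvalue problems, examines $O(n^2)$ candidates, and solves one nonnegative least squares problem.

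## 3 Analysis of the Algorithm

### 3.1 Uniform properties of the null space

**Lemma 3.1.** *For every $q>0$ there is $K=K(\delta,q)$ such that w.o.p. the following holds for $\mathcal V\in\{E,E^\perp,\ker A\}$ and all $w\in\mathcal V$.*

(a) *$\|w\|\le K\|w_U\|$ whenever $|U|\ge\dim\mathcal V+qn$.*

(b) *Fewer than $\dim\mathcal V+qn$ entries satisfy $|w_j|<\|w\|/(K\sqrt n)$.*

(c) *$\|w_U\|_1\ge q\sqrt n\,\|w\|/K$ whenever $|U|\ge\dim\mathcal V+2qn$.*

*Proof.* Each of these spaces can be realized inside $\operatorname{range}X+\mathbb R\mathbf 1$, where $X$ is an $n\times p$ standard Gaussian matrix and $p\le\dim\mathcal V$. Fix $U$. Projecting $X_U$ away from the constant vector gives a $(|U|-1)\times p$ Gaussian matrix. For small $t=t(q)$, Lemma 2.1(c) shows that its least singular value is at most $t\sqrt n$ with probability at most $4^{-n}$.

Take a union bound over $U$, and assume $\|X\|\le3\sqrt n$. For $w=X\theta+s\mathbf 1$ we obtain
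$$\|X\theta\|\le3\|w_U\|/t,\qquad |s|\sqrt{qn}\le\|w_U\|+\|X\theta\|.$$
This proves (a). Part (b) follows from (a), and (c) follows from (b). ∎

In particular, w.o.p.
$$\|h\|_1\ge c\sqrt n\,\|h\|\qquad\text{for all }h\in E.\tag{4}$$
Since $\mathbf 1^\top h=0$, we also have $\|h\|_1/2\le\sqrt{N(h)}\,\|h\|$. Hence $k_*\ge c_1n$ for some $c_1=c_1(\delta)\in(0,1)$.

**Lemma 3.2.** *For every $q\in(0,\delta/10)$ there is $K'$ such that w.o.p. $|\nu-k_*|\le5qn$ and*
$$\|u\|\le K'\operatorname{dist}(u,E)\qquad\text{whenever }N(u)\le\nu-4qn.\tag{5}$$

*Proof.* Work on the event of Lemma 3.1. If $|S|\le\nu$, then no nonzero vector of $E$ is nonnegative outside $S$. By Stiemke's theorem of the alternative, some $w\in E^\perp$ vanishes on $S$ and is positive elsewhere. Normalize it so that $\|w\|=\sqrt n$. By Lemma 3.1(b), more than $d-qn$ of its entries are at least $1/K$.

Apply this to $S=\{j:u_j<0\}$, obtaining a vector $w$ with a set $\Lambda$ of large entries. Choose $R\subset\Lambda$ of size $\lfloor4qn\rfloor$, and apply it again to $S\cup R$, obtaining $w'$ and $\Lambda'$. Since $\Lambda'\cap R=\emptyset$, the set $U=\Lambda\cup\Lambda'$ has at least $d+2qn$ elements. All terms of $(w+w')^\top u$ are nonnegative, so
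$$\|u_U\|_1\le K(w+w')^\top u\le2K\sqrt n\operatorname{dist}(u,E).$$
Lemma 3.1(c) now gives $\|P_Eu\|\le(K/q)(2K+1)\operatorname{dist}(u,E)$, which proves (5).

Let $\mathcal A$ be the set of matrices $G$ that satisfy (3), (5) and $\nu\ge a$. Let $\mathcal B$ be the set of matrices with $\nu+1\le a-4qn$. For $G'\in\mathcal B$ there is a unit vector $\theta$ such that $u=\bar G'\theta$ has $N(u)\le a-4qn$. For $G\in\mathcal A$ it follows that
$$\delta\sqrt n/4-\|G-G'\|_F\le\|u\|\le K'\|G-G'\|_F .$$
Thus $\mathcal A$ and $\mathcal B$ are at distance at least $\delta\sqrt n/(4K'+4)$. Applying Lemma 2.1(a) with $a=k_*$ and with $a=k_*+4qn+1$ bounds both tails of $\nu$. ∎

The next lemma holds for all pairs $Z,W$, including pairs chosen after seeing $A$.

**Lemma 3.3.** *Let $\omega\in(0,1)$ and $J=\lceil(80/\omega)^2\rceil+1$. W.o.p., for all disjoint $Z,W$ with $|W|\ge\omega n$ and $|Z|\ge d-|W|/4$, the form $Q_{Z,W}$ has at most $J$ eigenvalues below $1/3600$ on $E$.*

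*Proof.* Fix $Z,W$ and put $\ell=|W|$. Shrinking $Z$ decreases the form, so we may assume $|Z|=\max\{0,\lceil d-\ell/4\rceil\}$. Write $Q_{Z,W}(h)=\|Mh\|^2$ with $M$ diagonal and $\|M\|\le1/\omega$.

Let $T$ be the set of unit vectors $\theta$ with $\|G_Z\theta\|\le\ell/(10\sqrt n)$. Splitting $\theta$ along $\ker G_Z$ gives
$$\mathcal W(T)\le\frac{\sqrt\ell}2+\frac{\ell}{10\sqrt n}\|G_Z^\dagger\|_F .$$
By Lemma 2.1(c) and Markov's inequality, $\|G_Z^\dagger\|_F^2\le10n/\ell$ with probability at least $1/2$. In that case $\mathcal W(T)\le0.82\sqrt\ell$. Since $G_W$ is independent of $T$, Lemma 2.1 then gives $\min_{\theta\in T}\|G_W\theta\|\ge\sqrt\ell/10$ with conditional probability $1-o(1)$. Considering $\theta\in T$ and $\theta\notin T$ separately, we see that $s_{\min}(MG)\ge\sqrt n/10$ with probability at least $1/3$.

By Lemma 2.1(a), except with probability $3e^{-4n}$, we can write $G=G_0+\Delta$ with
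$$s_{\min}(MG_0)\ge\sqrt n/10,\qquad\|\Delta\|_F\le4\sqrt n .$$
At most $(80/\omega)^2$ singular values of $M\Delta$ exceed $\sqrt n/20$. Suppose that $\theta$ is orthogonal to the corresponding right singular vectors and to $G^\top\mathbf 1$. Then $\bar G\theta=G\theta$, and by (3),
$$Q_{Z,W}(\bar G\theta)\ge n\|\theta\|^2/400\ge\|\bar G\theta\|^2/3600 .$$
The min–max principle and a union bound over at most $3^n$ pairs finish the proof. ∎

### 3.2 Nearly extremal null vectors

Call $u\in\mathbb R^n$ **$\varepsilon$-critical** if $N(u)\le k_*+\varepsilon n$ and $\|u-\bar G\theta\|\le\varepsilon\sqrt n$ for some unit vector $\theta$. We always take $\varepsilon\le\delta/8$. Under (3), such a vector satisfies $\delta\sqrt n/8\le\|u\|\le4\sqrt n$.

To work with independent rows, we replace the centering by a fixed shift. For $s\in[-4,4]$ and a unit vector $\theta$, put
$$h(\theta)=G\theta+s\mathbf 1,\qquad D_s(\theta)=\Psi\big(N(h(\theta))-k_*\big)+\Psi\big(\mathbf 1^\top h(\theta)\big).$$
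The *defect* $D_s$ is lower semicontinuous.

Let $\Gamma=\varepsilon\mathbb Z\cap[-3,3]$. If (3) holds and $u$ is $\varepsilon$-critical, then for some unit vector $\theta$ and some $s_0\in\Gamma$,
$$N(u)\le k_*+\varepsilon n,\qquad|\mathbf 1^\top u|\le\varepsilon n,\qquad\|u-G\theta-s_0\mathbf 1\|\le2\varepsilon\sqrt n.\tag{6}$$
Suppose that (6) holds, even with $3\varepsilon$ in place of $2\varepsilon$, and take $s=s_0+\sqrt\varepsilon$. At most $9\varepsilon n$ indices then have $u_j\ge0>h_j(\theta)$. Consequently
$$D_s(\theta)\le15\sqrt\varepsilon\,n,\qquad\|h(\theta)-u\|_1\le4\sqrt\varepsilon\,n.\tag{7}$$

We first show that the directions of small defect form a set of small width. The square-root dependence on $\kappa$ is essential in Lemma 3.6.

**Lemma 3.4.** *There is $C_1=C_1(\delta)$ such that, for every $\kappa>0$ and $s\in[-4,4]$, w.o.p.*
$$\mathcal W(\{\theta:D_s(\theta)\le\kappa n\})\le C_1\sqrt{\kappa n}.$$
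*The probability bound is uniform in $s$.*

*Proof.* Every width is at most $\sqrt n$, so we may assume $\kappa\le c_1/8$. Put $\ell=\lceil8\kappa n/c_1\rceil\le n$ and $\alpha=c_1/8$. Let $a\in\mathbb R^\ell$ have $\lfloor\alpha\ell\rfloor$ entries equal to $-3/\alpha$ and all other entries equal to $1$. Then $\mathbf 1^\top a\le-\ell$ and $\|a\|\le4\sqrt{\ell/\alpha}$.

Condition on a matrix $G$ that satisfies (3) and for which $T=\{D_s\le\kappa n\}$ has width $w\ge C\sqrt\ell$, with $C$ large. Append an independent $\ell\times d$ standard Gaussian matrix $G'$. By Lemma 2.1, with probability $1-o(1)$ some $\theta\in T$ satisfies
$$a^\top G'\theta/\|a\|\ge w-\sqrt\ell,\qquad\|G'\theta\|\le w+2\sqrt\ell .$$
Put $\rho=w/\|a\|$ and $h'=G'\theta+s\mathbf 1$. Expanding the square gives $\|G'\theta-\rho a\|^2\le10w\sqrt\ell$. For large $C$ we therefore have $\rho\ge2$ and $\|h'/\rho-a\|\le\sqrt{\alpha\ell}/2$. Hence $N(h')\le2\alpha\ell$ and $\mathbf 1^\top h'\le-\ell$.

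The vector $(h(\theta),h')\in\mathbb R^{n+\ell}$ thus has at most $k_*+\kappa n+2\alpha\ell$ negative entries. Its sum is at most $-\ell/2$, and its norm is $O(\sqrt n)$. Now delete $\ell$ uniformly random rows. The expected number of remaining negative entries is at most
$$k_*-\frac n{n+\ell}\Big(\frac{k_*\ell}n-\kappa n-2\alpha\ell\Big)\le k_*-2\kappa n,$$
and the expected remaining sum is at most $-\ell/4$. Both quantities have variance $O(n)$. So, with probability $1-o(1)$, the remaining vector has a negative sum and at most $k_*-\kappa n$ negative entries. Centering it only increases its entries. Therefore the remaining $n\times d$ matrix has $\nu<k_*-\kappa n$.

Unconditionally, that matrix is standard Gaussian. By Lemma 3.2, the event on which we conditioned must have exponentially small probability. ∎

**Lemma 3.5.** *For every $q>0$ there is $\varepsilon>0$ such that, w.o.p., $\|u_I\|\le q\sqrt n$ for every $\varepsilon$-critical $u$ and every $I$ with $|I|\le\varepsilon n$. Moreover, $k_*\le m/2-c_2n$ for some $c_2=c_2(\delta)>0$.*

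*Proof.* Choose $\kappa$ with $(C_1+1)\sqrt\kappa\le q/2$. Fix $I$ and $s_0\in\Gamma$, and let $\tilde G$ be obtained from $G$ by resampling the rows in $I$. If both matrices have norm at most $3\sqrt n$, this changes every defect by at most $7\sqrt\varepsilon\,n$.

Suppose that $22\sqrt\varepsilon\le\kappa$. By (7), every $\theta$ occurring in (6) lies in the set $T=\{D_s\le\kappa n\}$ computed from $\tilde G$. This set is independent of $G_I$. Lemmas 3.4 and 2.1 give
$$\max_{\theta\in T}\|G_I\theta\|\le(C_1+1)\sqrt{\kappa n}+\sqrt{\varepsilon n},$$
except with probability $e^{-an}$, where $a>0$ depends only on $\delta$ and $\kappa$. For small $\varepsilon$ we can take a union bound over $I$ and $s_0$. The first claim then follows from $\|u_I\|\le\|G_I\theta\|+5\sqrt{\varepsilon n}$.

For the second claim, choose $j$ with $\|P_Ee_j\|^2\ge d/n$. The $j$th entry of $P_Ee_j$ is at least $\sqrt d/n$ times its $\ell_1$ norm. Maximizing $h_j$ over the polytope $\{h\in E:\|h\|_1\le1\}$ gives a vertex $h$ with the same property. Since $E$ has codimension $m+1$, this vertex has at most $m+2$ nonzero entries.

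Rescale it so that $h=\bar G\theta$ with $\|\theta\|=1$. By (3) and (4), $|h_j|\ge c\sqrt n$. Let $\varepsilon$ be given by the first claim for $q=c/2$. Then neither $h$ nor $-h$ is $\varepsilon$-critical. One of them has at most $m/2+1$ negative entries, so $k_*+\varepsilon n<m/2+1$. ∎

The next lemma is the main probabilistic step. It compares the entries of every critical vector with shifted Gaussians, from below on the positive side and from above on the negative side.

**Lemma 3.6.** *There is $C_2=C_2(\delta)$ with the following property. Let $\psi_0,\psi_1:\mathbb R\to[0,1]$ be Lipschitz, with $\psi_0=0$ on $(-\infty,0]$ and $\psi_1=0$ on $[0,\infty)$. For $g\sim\mathcal N(0,1)$, put*
$$\psi=\psi_0-\psi_1,\qquad a_0=\min_{|\mu|\le C_2}\mathbb E\psi_0(\mu+g)-\max_{|\mu|\le C_2}\mathbb E\psi_1(\mu+g).$$
*For every $q\in(0,1)$ there is $\varepsilon>0$ such that, w.o.p., every $\varepsilon$-critical $u$ satisfies $\sum_j\psi(u_j)>(a_0-q)n$.*

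*Proof.* Fix $s_0\in\Gamma$. It suffices to show that a pair $(u,\theta)$ satisfying (6) and $\sum_j\psi(u_j)\le(a_0-q)n$ exists with probability at most $e^{-\varepsilon^2n/8}$. Suppose otherwise. By Lemma 2.1(a), with probability $1-o(1)$ such a pair exists with $3\varepsilon$ in place of $2\varepsilon$.

Put $s=s_0+\sqrt\varepsilon$, $D=D_s$, $V=15\sqrt\varepsilon\,n$ and $a=a_0-q/2$. If $\varepsilon$ is small, (7) shows that with probability $1-o(1)$,
$$\text{some unit vector }\theta\text{ has }D(\theta)\le V\text{ and }\sum_j\psi(h_j(\theta))\le an.\tag{8}$$
Fix $\lambda\in(0,1]$. The constants $C$ below do not depend on $\psi,q,\varepsilon$ or $\lambda$.

*Step 1: a randomly perturbed minimization.* Let $b,\xi$ be standard Gaussian vectors in $\mathbb R^d$. Let $\eta$ be uniform on $[0,V]$ and $\zeta$ uniform on $[0,1]$. All are independent of each other and of $G$. On the unit sphere define
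$$
\begin{aligned}
\Xi(\theta)={}&\Psi\big(N(h)-k_*\big)+\Psi\big(\mathbf 1^\top h+\sqrt V\,b^\top\theta\big)+\lambda\Psi\Big(\sum_j\psi(h_j)-an\Big)\\
&+\sqrt\eta\,\xi^\top\theta+\zeta\,b^\top\theta/\sqrt V,
\end{aligned}
$$
where $h=h(\theta)$. Let $\theta^*$ be its lexicographically first minimizer.

Apply Lemma 3.4 and Gaussian concentration to the sets $\{D\le2^iV\}$, for the boundedly many $i\ge0$ with $2^iV\le2n$. Where $D\ge n$, use $\|b\|,\|\xi\|\le2\sqrt n$. This gives, w.o.p.,
$$|b^\top\theta|+|\xi^\top\theta|\le C\sqrt{D(\theta)+V}\qquad\text{for all unit }\theta.\tag{9}$$
Let $\mathcal G$ be the event that (8) and (9) hold and $\|g_1\|,\|b\|\le2\sqrt n$. It has probability $1-o(1)$ and does not depend on $\eta$ or $\zeta$.

On $\mathcal G$, for all values $\eta\in[0,2V]$ and $\zeta\in[-1,2]$, the terms involving $b$ and $\xi$ change $\Xi(\theta)$ by at most $D(\theta)/2+CV$. Comparison with the vector in (8) gives $|\min\Xi|\le CV$. It also shows that every $\theta$ with $\Xi(\theta)\le\min\Xi+6$ satisfies
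$$D(\theta)\le CV,\qquad|b^\top\theta|\le C\sqrt V,\qquad\sum_j\psi(h_j(\theta))\le an+CV/\lambda.\tag{10}$$
Since $\Xi$ is invariant under permutations of the rows of $G$, it follows that
$$\mathbb E\psi(h_1(\theta^*))\le a_0-q/2+C\sqrt\varepsilon/\lambda+o(1).\tag{11}$$

*Step 2: removing the first row.* The vectors
$$b'=\frac{\sqrt V\,b+g_1}{\sqrt{V+1}},\qquad g'=\frac{\sqrt V\,g_1-b}{\sqrt{V+1}}$$
are independent and standard Gaussian. With $\mu(\theta)=b'^\top\theta/\sqrt{V+1}$, we have
$$h_1(\theta)=s+\mu(\theta)+\sqrt{V/(V+1)}\;g'^\top\theta.\tag{12}$$
For $i\in\{0,1\}$ define
$$
\begin{aligned}
\Xi_i(\theta)={}&\Psi\big(N(h_2,\dots,h_n)+i-k_*\big)+\Psi\Big(s+\sum_{j\ge2}h_j+\sqrt{V+1}\,b'^\top\theta\Big)\\
&+\lambda\Psi\Big(\sum_{j\ge2}\psi(h_j)-an\Big)+\sqrt\eta\,\xi^\top\theta+\zeta\mu(\theta).
\end{aligned}
$$
These functions are independent of $g'$, and $\Xi_0\le\Xi_1\le\Xi_0+1$. Their second term equals the second term of $\Xi$. On $\mathcal G$ we have $\mu(\theta)=b^\top\theta/\sqrt V+o(1)$ uniformly in $\theta$. Therefore, on $\mathcal G$,
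$$|\Xi(\theta)-\Xi_0(\theta)|\le2\lambda\ \text{ if }h_1(\theta)\ge0,\qquad|\Xi(\theta)-\Xi_1(\theta)|\le2\lambda\ \text{ if }h_1(\theta)<0.\tag{13}$$
In particular, $\Xi_0-2\lambda\le\Xi\le\Xi_1+2\lambda$ everywhere.

Let $\theta_i$ be the lexicographically first minimizer of $\Xi_i$, and put $\mathcal M_i=\{\Xi_i\le\min\Xi_i+4\lambda\}$. Comparing $\theta^*$ with $\theta_0$ and with $\theta_1$ gives, on $\mathcal G$,
$$h_1(\theta_0)\ge0\ \Rightarrow\ \theta^*\in\mathcal M_0,\qquad h_1(\theta^*)<0\ \Rightarrow\ \theta^*\in\mathcal M_1.\tag{14}$$
Also $|\Xi-\Xi_i|\le3$ on $\mathcal G$. Thus (10) applies to $\theta_i$, and $|\mu(\theta_i)|\le C$ for all the values of $\eta,\zeta$ considered in Step 1. We choose $C_2$ to be this constant plus $4$.

*Step 3: $h_1$ is nearly constant on $\mathcal M_i$.* Let $f(\eta)$ be the expectation of $\min\Xi_i$ with $\eta$ held fixed. This minimum is bounded by $CV$ in absolute value on $\mathcal G$, and it is $O(n)$ in $L^2$. Hence $|f|\le CV$ on $[0,2V]$.

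Adding $\sqrt\lambda\,g'^\top\theta$ to $\Xi_i$ has the same effect in distribution as increasing $\eta$ by $\lambda$. Restricting the new minimum to $\mathcal M_i$ gives
$$f(\eta+\lambda)\le f(\eta)+4\lambda-\sqrt\lambda\;\mathbb E[\mathcal W(\mathcal M_i)\mid\eta].$$
The average of $f(\eta)-f(\eta+\lambda)$ over $[0,V]$ telescopes and is at most $C\lambda$. Therefore
$$\mathbb E\,\mathcal W(\mathcal M_i)\le C\sqrt\lambda .$$
The expected oscillation of $g'^\top\theta$ on $\mathcal M_i$ is twice this expectation.

Next, regard $F(\zeta)=\min\Xi_i$ as a function of $\zeta$. It is concave with supergradient $\mu(\theta_i)$, so on $\mathcal G$ it is $C$-Lipschitz on $[-1,2]$. For $\theta\in\mathcal M_i$ we have $F(\zeta\pm\sqrt\lambda)\le F(\zeta)+4\lambda\pm\sqrt\lambda\,\mu(\theta)$. Hence
$$\sqrt\lambda\,\operatorname{osc}_{\mathcal M_i}\mu\le8\lambda+2F(\zeta)-F(\zeta+\sqrt\lambda)-F(\zeta-\sqrt\lambda).$$
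On $\mathcal G$, the integral of the right side over $\zeta\in[0,1]$ is at most $C\lambda$, again by telescoping. Together with (12), these estimates yield
$$\mathbb E\min\{1,\operatorname{osc}_{\mathcal M_i}h_1\}\le C\sqrt\lambda+o(1).\tag{15}$$

*Step 4: conclusion.* Let $\Lambda\ge1$ be a Lipschitz constant of $\psi_0$ and $\psi_1$. By (14) and the assumptions on the supports of these functions, on $\mathcal G$ we have
$$
\begin{aligned}
\psi_0(h_1(\theta^*))&\ge\psi_0(h_1(\theta_0))-\Lambda\min\{1,\operatorname{osc}_{\mathcal M_0}h_1\},\\
\psi_1(h_1(\theta^*))&\le\psi_1(h_1(\theta_1))+\Lambda\min\{1,\operatorname{osc}_{\mathcal M_1}h_1\}.
\end{aligned}
$$
Condition on $g_2,\dots,g_n,b',\xi,\eta,\zeta$. By (12), $h_1(\theta_i)$ is then Gaussian with mean $s+\mu(\theta_i)$ and variance $1-o(1)$. This mean lies in $[-C_2,C_2]$ with probability $1-o(1)$. So (15) gives
$$\mathbb E\psi(h_1(\theta^*))\ge a_0-C\Lambda\sqrt\lambda-o(1).$$
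This contradicts (11) if we choose first $\lambda$ and then $\varepsilon$ small enough. ∎

**Theorem 3.7.** *There are $c_0,B_0>0$, depending only on $\delta$, with the following property. For all $q>0$, $t\in(0,1]$ and $B\ge B_0$, there is $\varepsilon>0$ such that w.o.p. every $\varepsilon$-critical vector $u$ satisfies:*

(a) *$N(u)\ge k_*-qn$;*

(b) *$|S\cup\{j:u_j\ge t\}|\le m+qn$ for every $S\supseteq\{j:u_j<0\}$ with $|S|\le k_*+\varepsilon n$;*

(c) *at least $c_0tn$ entries of $u$ lie in $[t,2t]$;*

(d) *$\sum_j\Psi(-u_j-B)^2\le e^{-B}n$.*

*Proof.* Part (a) follows from Lemma 3.2, because $\|u\|\ge\delta\sqrt n/8$ and $\operatorname{dist}(u,E)\le\varepsilon\sqrt n$.

For (b), enlarge $S$ if necessary so that $|S|\ge k_*$. Let $I$ consist of the $\lceil3\varepsilon n\rceil$ indices of $S$ with the smallest $|u_j|$. Then $\|u_I\|\le C\sqrt{\varepsilon n}$, so $u'=u-u_I$ is within $C\sqrt{\varepsilon n}$ of $E$.

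If (b) fails, then $U=(S\cup\{j:u_j\ge t\})\setminus I$ has at least $\dim E^\perp+qn/2$ elements. By linear programming duality and Lemma 3.1(c), some $v$ supported on $U$ satisfies $u'+v\in E$ and
$$\|v\|_\infty=\max_{w\in E^\perp\setminus\{0\}}\frac{|w^\top u'|}{\|w_U\|_1}\le\frac{C\,K(\delta,q/4)}{q}\sqrt\varepsilon .$$
For small $\varepsilon$, the vector $u'+v$ is nonzero and all its negative entries lie in $S\setminus I$. Thus $\nu<k_*-2\varepsilon n$, which Lemma 3.2 excludes w.o.p.

For (c), apply Lemma 3.6 with $\psi_1=0$ and with $\psi_0$ the tent function of height one on $[t,2t]$. In this case $a_0\ge2c_0t$ for a constant $c_0>0$ depending only on $C_2$.

For (d), choose $B_0\ge1$ so that $\mathbb E\Psi(g+C_2-B)^2\le e^{-B}/4$ for $B\ge B_0$. At most $16n/M^2$ entries of $u$ exceed $M$ in absolute value. By Lemma 3.5, for a suitable $M=M(\delta,B)$ and small $\varepsilon$, these entries contribute at most $e^{-B}n/2$. Lemma 3.6, with
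$$\psi_0=0,\qquad\psi_1(a)=\min\{\Psi(-a-B)^2/M^2,1\}$$
and tolerance $e^{-B}/(4M^2)$, bounds the contribution of the other entries by $e^{-B}n/2$. ∎

### 3.3 Guaranteed performance

**Theorem 3.8.** *For every $\delta\in(0,1/2)$ there are positive constants $c,c',C,n_0$ and parameters $L,J,\tau,\sigma,\gamma$ with the following property. Let $n\ge n_0$ and $\delta n\le m\le(1-\delta)n$, and let $A\in\mathbb R^{m\times n}$ have independent, identically distributed centered Gaussian entries. With probability at least $1-e^{-c'n}$, simultaneously for all*
$$k\le\nu(A)+cn,$$
*all nonnegative $k$-sparse $x$ and all $e\in\mathbb R^m$, Algorithm 1 applied to $y=Ax+e$ satisfies*
$$\|x^{(p)}-x\|\le L\,2^{-p}\|x\|+C\|A^\dagger e\|\qquad(p\ge0).\tag{16}$$
*If $e=0$ and $x\ne0$, then $x^{(p)}=x$ for $p>\log_2(L\|x\|/x_{\min})$, where $x_{\min}$ is the smallest positive entry of $x$.*

*Proof.* **Choice of parameters.** Put $P=A^\dagger A$. If $v$ has at most $m-c_2n$ nonzero entries, apply Lemma 3.1(a) to $v-Pv\in\ker A$ and the complement of the support of $v$. This gives a constant $L=L(\delta)\ge1$ such that, w.o.p., all such $v$ satisfy
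$$\|v\|\le L\|Pv\|.\tag{17}$$
Put $R=8/\delta$. Choose the remaining parameters in the following order, each sufficiently small in terms of the earlier ones.

1. Choose $\tau\le1/(24L)$. Put $\omega=c_0\tau/(8R)$ and take $J$ from Lemma 3.3.
2. Choose $\sigma$.
3. Choose $\varepsilon\le\min\{c_2/2,\omega/4\}$ so that Theorem 3.7 applies with $q=\omega/4$, with $B\in\{\tau^{-1/2},\sigma^{-1/4}\}$, and with $t$ equal to $\sigma/R$ or to any power of two in $[\tau/(4R),1]$.
4. Choose $\gamma\le\min\{\sigma^{3/2},1/(12L)\}$, and put $c=\varepsilon/2$.

We work on the intersection of the corresponding events with (3), (17), $\nu\le k_*+\varepsilon n/2$ and $\|P_{\ker A}\mathbf 1\|^2\ge\delta n/2$. All of them hold w.o.p. Then $k\le k_*+\varepsilon n$, and Lemma 3.5 gives $2k\le m-c_2n$.

We shall prove that
$$\|A^\dagger e\|\le\gamma\,r(x^{(p)})\quad\Longrightarrow\quad r(x^{(p+1)})\le r(x^{(p)})/2.\tag{18}$$
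Scale $x$ and $e$ together with $y$, so that $2L\,r(x^{(p)})=\sqrt n$. By (17), $\|x-x^{(p)}\|\le\sqrt n$. Hence $x$ lies in the range of $\Pi$, and one of the values $\beta$ satisfies $|\beta-\mathbf 1^\top x|\le\gamma n$. Let $z$ be the output of Step 1 for this value. Put $v=z-x$ and $S=\operatorname{supp}x$. Then $\|v\|\le2\sqrt n$ and $v\le z$, while $v_j=z_j\ge0$ for $j\notin S$.

**The Newton–ReLU steps.** Step 1 is projected gradient descent with stepsize $1/3$ for
$$f(z)=f_0(z)+\gamma\sum_j\varphi(z_j),\qquad f_0(z)=\tfrac12r(z)^2+\tfrac1{2n}(\mathbf 1^\top z-\beta)^2 .$$
This function is convex, and its gradient is $3$-Lipschitz. After $T$ steps its value is within $3n/(2T)$ of the constrained minimum [1, Theorem 3.1]. For our $T$ this is at most $\gamma^4n/24$. Comparing $z$ with the feasible point $z-(\gamma^2/12)v$ gives
$$\nabla f(z)^\top v\le\gamma^2n.\tag{19}$$

Since $f_0(x)\le\gamma^2n$ and $\varphi\le1/2$ on $[0,\infty)$, convexity and (19) give $f_0(z)\le\gamma n$. Thus $\|Pv\|\le3\sqrt{\gamma n}$ and $|\mathbf 1^\top v|\le3\sqrt\gamma\,n$. The lower bound on $\|P_{\ker A}\mathbf 1\|$ then yields
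$$\operatorname{dist}(v,E)\le C\sqrt{\gamma n}.\tag{20}$$

We also have $\nabla f_0(z)^\top v\ge f_0(z)-f_0(x)\ge-\gamma^2n$. With $\Sigma(\ell)=\sum_{j:z_j\le\ell}v_j$, inequality (19) therefore implies
$$\frac1\tau\int_\tau^{2\tau}\Sigma(\ell)\,d\ell+\frac1{\sigma^{3/2}}\int_\sigma^{2\sigma}\Sigma(\ell)\,d\ell\ge-2\gamma n\ge-\sqrt\sigma\,n .$$
Since $\Sigma(\ell)\le\ell n$, there are $\ell_0\in[\sigma,2\sigma]$ and $\ell_1\in[\tau,2\tau]$ with $\Sigma(\ell_0)\ge-\sqrt\sigma\,n$ and $\Sigma(\ell_1)\ge-3\sqrt\sigma\,n$. Let $Z,W$ be the corresponding sets in Step 2. Using $|v_j|=2\Psi(v_j)-v_j$ and $\Psi(v_j)\le z_j$, we obtain
$$\|v_Z\|_1\le2\sqrt\sigma\,n,\qquad\|v_W\|_1\le4\tau|W|+4\sqrt\sigma\,n.\tag{21}$$

**The spectral step.** We claim that some candidate is within $\sqrt n/(12L)$ of $x$. If $\|v\|\le\sqrt n/(12L)$, then $z$ is such a candidate. Otherwise write $P_Ev=\rho\bar G\theta$ with $\|\theta\|=1$ and $\rho>0$. By (3) and (20), we have $1/(48L)\le\rho\le R$, and $u=v/\rho$ is $\varepsilon$-critical.

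Choose a power of two $t$ with $\tau/4<\rho t\le\tau/2$. It lies in $[\tau/(4R),1]$. By Theorem 3.7(c), at least $2\omega n$ entries of $v$ lie in $(\tau/4,\tau]$. By part (a), at most $|S|-N(v)\le\omega n$ of them belong to $S$. The others belong to $W$, so
$$|W|\ge\omega n .$$
By part (b) with $t=\sigma/R$, at least $d-\omega n/4$ indices outside $S$ have $z_j<\sigma$. Hence $|Z|\ge d-|W|/4$, and Lemma 3.3 applies.

For $j\in Z\cup W$ and $B\ge1$ we have $v_j\le1$, and therefore
$$v_j^2\le2RB|v_j|+4\Psi(-v_j-RB)^2 .$$
For our two values of $B$, part (d) gives $\sum_j\Psi(-v_j-RB)^2\le R^2e^{-B}n$. We combine this with (21), taking $B=\tau^{-1/2}$ on $W$ and $B=\sigma^{-1/4}$ on $Z$. For our choice of $\tau$ and then $\sigma$, the result is
$$\|v_W\|^2\le11R\sqrt\tau\,|W|,\qquad\|v_Z\|^2\le R\sqrt\tau\,\omega^2n .$$
The first bound uses $e^{-1/\sqrt\tau}=o(\omega\sqrt\tau)$ as $\tau\to0$, which holds because $\omega$ is proportional to $\tau$.

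It follows that $Q_{Z,W}(v)\le12R\sqrt\tau\,n$. Since $Q_{Z,W}\le\omega^{-2}\|\cdot\|^2$, estimate (20) gives $Q_{Z,W}(P_Ev)\le13R\sqrt\tau\,n$. By Lemma 3.3,
$$\|v-P_{\mathcal V}v\|\le60\big(13R\sqrt\tau\,n\big)^{1/2}+C\sqrt{\gamma n}\le\frac{\sqrt n}{24L}.$$
As $\|P_{\mathcal V}v\|\le2\sqrt n$, some net point $w$ satisfies $\|z-w-x\|=\|v-w\|\le\sqrt n/(12L)$. This proves the claim.

**Thresholding and pursuit.** The map $\mathcal H_k\circ\Psi$ at most doubles the distance to $x$, and the pursuit does not increase $r$. Therefore
$$r(x^{(p+1)})\le\frac{\sqrt n}{6L}+\gamma\sqrt n\le\frac{\sqrt n}{4L}=\frac12\,r(x^{(p)}),$$
which is (18).

The residual never increases, so in the original units
$$r(x^{(p)})\le\max\big\{2^{-p}\|A^\dagger y\|,\ \|A^\dagger e\|/\gamma\big\}.$$
Together with (17), this gives (16). Finally, if $e=0$ and $\|x^{(p)}-x\|<x_{\min}$, then the support of $x^{(p)}$ contains $S$. The pursuit step forces $r(x^{(p)})=0$, and (17) gives $x^{(p)}=x$. ∎

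**Remark 3.9.** For entries $\mathcal N(0,1/m)$ we have $\|A^\dagger\|\le C$ w.o.p., so the noise term in (16) is at most $C\|e\|$. The iterates and $A^\dagger e$ are unchanged when $A$, $y$ and $e$ are multiplied by a common invertible matrix. Theorem 3.8 therefore also holds for $MA$ with any invertible $M$, however widely its singular values are spread.

## 4 Conclusion

For Gaussian matrices at any fixed undersampling ratio in $(0,1)$, uniform recovery of nonnegative sparse signals remains efficient and stable a linear amount beyond the neighborliness threshold. Just above that threshold, any substantial error of the convex step is a nearly extremal null vector. Its small entries place it close to a computable subspace of bounded dimension, where it can be found and removed.

The gain $c$ given by the proof is small, and the constants in the running time are large. We make no claim of practical efficiency and report no experiments. It remains open whether NDRT or NDRTP passes the threshold without the spectral step, how large the gain can be, and whether the same holds for signed signals, whose threshold is studied in [14]. Our proof uses nonnegativity both in the comparison (14) and in the convex penalty $\varphi$.
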